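\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{define}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}

\title{\LARGE \bf Safety Control of Signalized Traffic Networks\\ with Short Repetitive Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadraddini and Belta showed that, for a class of monotone systems with $n$ states, a safe feedback strategy can be replaced by a repeated open-loop sequence of length $O(\eps^{-n})$ once the disturbance bound is lowered by $\eps$. We sharpen this theorem for the system that motivated it, a signalized traffic network with fixed turning ratios. The safe set is any compact lower-set. If the network has no loops and the link utilizations have rational ratios, no margin is needed. If it has no loops and every link has positive demand, the length is $o(1/\eps)$ for every $n$, and this rate is optimal. For arbitrary networks the length is at most $\eps^{-d-o(1)}$, where $d$ is the rank of the utilizations modulo the rationals, provided that every link has positive demand or that the safe set is enlarged by $\eps$. Rational data with a real load factor give $d\le1$. With loops, an exponent of at least $d/2$ can be necessary. The bounds concern a fixed network and safe set as $\eps\to0$.
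\end{abstract}

\section{Introduction}

A safety controller must keep the state of a system in a prescribed set, whatever the disturbances are. In general this calls for feedback. Sadraddini and Belta \cite{sb16} observed that order preserving systems are an exception when the safe set is a lower-set. For such systems it is enough to repeat a finite list of controls, called an \emph{s-sequence}, which can often be found by mixed-integer programming. They also showed that s-sequences are almost necessary \cite[Theorem 3]{sb16}. Suppose that the safe set is bounded, the dynamics are strictly monotone in the disturbance, and some safe strategy exists. Then lowering the disturbance bound by $\eps$ yields an s-sequence of length $O(\eps^{-n})$, where $n$ is the dimension of the state.

Their motivating application is signal control in urban traffic. There the theorem gives up part of the demand, and its exponent is the number of links. Moreover, the margin must be taken from every link, although internal links often have no demand of their own.

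In this work, we show that for traffic networks the length is governed by the arithmetic of the link utilizations and by the presence of loops. Fix a network and a compact lower-set for which a safe strategy exists.
\begin{itemize}
\item Without loops, s-sequences are \emph{exactly} necessary when the utilizations have rational ratios. For arbitrary utilizations and positive demands, length $o(1/\eps)$ suffices (Theorem \ref{thm:acyclic}). This rate is optimal already for two links.
\item For any network, length $\eps^{-d-o(1)}$ suffices, where $d\le n$ is the rank of the utilizations modulo the rationals. If some demands vanish, the safe set is enlarged by $\eps$ (Theorem \ref{thm:general}). Rational data with a real load factor give $d\le1$, however large the network is.
\item With loops and a suitable safe set, the exponent can be at least $d/2$ (Proposition \ref{prop:loops}).
\end{itemize}
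These results concern the traffic model, not all monotone systems. Their constants depend on the network and the demand, which is unavoidable (Remark \ref{rem:uniform}).

The method of \cite{sb16} was extended to temporal logic specifications in \cite{sb19}. Later work on monotone systems characterizes invariant sets by trajectories \cite{saoud}, speeds up their computation \cite{sonmez}, and builds complete abstractions \cite{complete}. To our knowledge, these papers give neither exact necessity for traffic networks nor a length exponent that is independent of $n$.

Our problem is also connected to fixed-time signal control. Cycle lengths that are inversely proportional to the spare capacity go back to Webster \cite{webster}. Rounding the green splits keeps the queues bounded, but it need not keep them in a given set. Muralidharan, Pedarsani and Varaiya \cite{mpv} analyzed a given fixed-time plan with spare capacity. They proved that it has an attracting periodic orbit on which every queue clears, and that convergence takes finite time in the absence of loops. Parts of Lemmas \ref{lem:chain} and \ref{lem:memory} adapt these facts. The counting step in Lemma \ref{lem:closing} is due to Bressaud and Quas \cite{bq}, who used it to approximate subshifts by periodic orbits. The main new point is the treatment of queues that never clear.

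Sec. \ref{sec:prelim} fixes the notation and Sec. \ref{sec:problem} states the problem. Sec. \ref{sec:chain} turns approximate cycles into s-sequences, and Sec. \ref{sec:recurrent} describes recurrent safe trajectories. The main theorems are proved in Sec. \ref{sec:necessary}. Sec. \ref{sec:case} contains three case studies, two of which give lower bounds.

\section{Preliminaries}
\label{sec:prelim}

The $l$-th component of a vector $a$ is $a^{(l)}$. The orders $\preceq$ and $\prec$, the positive part $a_+$, and products and maxima of vectors are all componentwise. We write $1_n$ for the all-ones vector, $|a|$ for the maximum norm, and $\|a\|$ for the distance in this norm from $a$ to the integer lattice. For $a\succeq0$, let $\Rc(a)=\{x: 0\preceq x\preceq a\}$. A set $\Sa\subseteq\R_+^n$ is a \emph{lower-set} if it contains $\Rc(a)$ whenever it contains $a$.

\begin{define}
The \emph{rank} of $\alpha\in\R^m$ is
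\[
\dim_{\mathbb{Q}}\mathrm{span}_{\mathbb{Q}}\{1,\alpha^{(1)},\dots,\alpha^{(m)}\}-1 .
\]
\end{define}

We use two classical facts, due to Birkhoff and to Kronecker (see, e.g., \cite{auslander,cassels}).

\begin{proposition}
\label{prop:birkhoff}
A homeomorphism of a nonempty compact metric space has a \emph{minimal set}: a nonempty closed invariant set $M$ in which every orbit is dense. For each nonempty relatively open $O\subseteq M$ there is $G$ such that every orbit in $M$ visits $O$ in any $G$ consecutive steps.
\end{proposition}

\begin{proposition}
\label{prop:kronecker}
The closure $\Lambda$ of $\Z\alpha+\Z^m$ contains a linear subspace $V$, with dimension equal to the rank of $\alpha$, such that $\Lambda$ and $V$ coincide near the origin. The group $\Lambda/\Z^m$ is a finite union of translates of a torus of that dimension, and it is minimal under translation by $\alpha$.
\end{proposition}

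\section{Problem Statement and Approach}
\label{sec:problem}

\subsection{Signalized Traffic Networks}

We use the congestion-free traffic model of \cite{sb16,coogan}:
\begin{equation}
\label{eq:dyn}
\begin{aligned}
x^+&=f(x,w,u)=x-z+Bz+w,\\
z&=z(x,u)=u\min(x,c).
\end{aligned}
\end{equation}
Here $x\in\R^n_+$ lists the queues on the $n$ links, $z$ their outflows, and $c\succ0$ the largest outflows per step. The entry $B_{lk}\ge0$ is the fraction of the outflow of link $k$ that enters link $l$. The demand $w\in\Rc(w^*)$ is adversarial. The control $u$ marks the green links and belongs to an arbitrary nonempty set $\mathcal{U}\subseteq\{0,1\}^n$. Since $z$ and $x-z$ are nondecreasing in $x$, the continuous map $f$ is monotone in $(x,w)$.

The network is \emph{acyclic} if it has no loops, that is, if $B$ is strictly lower triangular for some numbering of the links. The following assumptions hold throughout.

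\begin{assumption}
\label{as:open}
The spectral radius of $B$ is less than one, and the flow vector $\lambda=(I-B)^{-1}w^*$ satisfies $\lambda\succ0$.
\end{assumption}

\begin{assumption}
\label{as:safe}
The safe set $\Sa$ is a compact lower-set. From some initial state, some control strategy keeps the state in $\Sa$ for all admissible demands.
\end{assumption}

Assumption \ref{as:open} says that all vehicles eventually leave and that every link is used. It allows components of $w^*$ to vanish. The \emph{utilization} of link $l$ is $\rho^{(l)}=\lambda^{(l)}/c^{(l)}$. Let $d$ be the rank of $\rho$, and let
\[
Q(\eps)=\min\{q\in\Z: q\ge1,\ \|q\rho\|\le\eps q\}.
\]
Thus $Q(\eps)$ is the least common denominator with which all utilizations can be approximated to within $\eps$. For each $\delta>0$, the integers $q$ with $\|q\rho\|\le\delta$ have bounded gaps, by Propositions \ref{prop:birkhoff} and \ref{prop:kronecker}. Hence $Q(\eps)\le\delta/\eps+O(1)$, and so
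\begin{equation}
\label{eq:Q}
Q(\eps)=o(1/\eps)\quad\text{as }\eps\to0 .
\end{equation}

\subsection{Problem Formulation}

\begin{define}[\cite{sb16}]
The controls $u_0,\dots,u_{T-1}$ form an \emph{s-sequence} for the demand $w$ in a lower-set if some trajectory $x_{t+1}=f(x_t,w,u_t)$ stays in that set and satisfies $x_T\preceq x_0$.
\end{define}

By monotonicity, repeating an s-sequence is safe from $\Rc(x_0)$ for all demands in $\Rc(w)$, and $\bigcup_t\Rc(x_t)$ is robustly control invariant. Under the constant demand $w$, the states at multiples of $T$ decrease, so the trajectory converges to a $T$-periodic trajectory in the set \cite{sb16}.

\begin{problem}
For $0\le\eps<1$, let $T^*(\eps)$ be the least length of an s-sequence for $(1-\eps)w^*$ in $\Sa$, or $\infty$ if there is none. Let $T^+(\eps)\le T^*(\eps)$ be the same quantity for the enlarged lower-set $\Sa+\Rc(\eps1_n)$. Bound $T^*$ and $T^+$.
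\end{problem}

When $w^*\succ0$, this margin is equivalent up to constants to the additive margin of \cite{sb16}, whose theorem reads $T^*(\eps)=O(\eps^{-n})$.

Our approach is to pass to a recurrent safe trajectory. Along it, each queue either clears regularly and forgets its past, or is never left with unused green time. Queues of the second kind carry a rotation of a torus. Closing the trajectory then amounts to matching the recent controls and the position on the torus.

\section{Closed Chains and s-sequences}
\label{sec:chain}

In this section, we show that a cycle with small errors gives an s-sequence. We use the \emph{workload} $y=(I-B)^{-1}x$, a standard change of variables for queueing networks. Since $x=y-By$, under the demand $w^*$ we have
\begin{equation}
\label{eq:work}
y^+=y-z+\lambda=\lambda+\max(y-cu,\,By).
\end{equation}
Let $v=(I-B)^{-1}1_n\succeq1_n$. Then $Bv=v-1_n\preceq\kappa v$ for some $\kappa\in(0,1)$. We say that link $l$ \emph{clears} at a step if $u^{(l)}=1$ and $x^{(l)}<c^{(l)}$.

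\begin{define}
A \emph{closed chain} of length $T$ is a $T$-periodic sequence $(\xi_t,u_t)\in\Sa\times\mathcal{U}$. Its \emph{errors} are
\[
e_t=\big(f(\xi_t,w^*,u_t)-\xi_{t+1}\big)_+ .
\]
\end{define}

\begin{lemma}
\label{lem:chain}
Consider a closed chain of length $T$, and let $E=(I-B)^{-1}\sum_{t=0}^{T-1}e_t$.
\begin{enumerate}
\item If $e_t\preceq\eps w^*$ for all $t$, then $T^*(\eps)\le T$.
\item If $E\prec\eps\lambda$ and $E\preceq\eps1_n$, then $T^+(\eps)\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $f(\xi_t,(1-\eps)w^*,u_t)\preceq\xi_{t+1}$. By induction, the trajectory from $\xi_0$ satisfies $x_t\preceq\xi_t$.

2) All sums below are over one period. Put $\lambda'=(1-\eps)\lambda$. Summing $f(\xi_t,w^*,u_t)\preceq\xi_{t+1}+e_t$ and multiplying by $(I-B)^{-1}\ge0$ gives
\begin{equation}
\label{eq:spare}
\textstyle\sum cu_t\succeq\sum z(\xi_t,u_t)\succeq T\lambda-E\succ T\lambda' .
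\end{equation}
So there is a $T$-periodic sequence $g_t$ with $g_{t+1}\succeq g_t+\lambda'-cu_t$. Because $v-Bv=1_n$, for large $K$ the vectors $Y_t=g_t+Kv$ are nonnegative and satisfy
\[
Y_{t+1}\succeq\lambda'+\max(Y_t-cu_t,\,BY_t).
\]
Apply the controls $u_t$ from the origin with demand $(1-\eps)w^*$. By \eqref{eq:work} with $\lambda'$ in place of $\lambda$, the workload stays below $Y_t$. The states at multiples of $T$ are therefore bounded, and they are nondecreasing by monotonicity. Their limit generates a $T$-periodic trajectory $\bar x_t$. Its outflows satisfy $\sum\bar z_t=T\lambda'$, so by \eqref{eq:spare} every link clears in each period.

Let $z_t=z(\xi_t,u_t)$, $a_t=(\bar x_t-\xi_t)_+$ and $b_t=(\bar z_t-z_t)_+$. Both $z^{(l)}$ and $x^{(l)}-z^{(l)}$ are nondecreasing functions of $x^{(l)}$ alone. Hence $a_t-b_t=\big((\bar x_t-\bar z_t)-(\xi_t-z_t)\big)_+$, and
\begin{equation}
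\label{eq:excess}
a_{t+1}\preceq(a_t-b_t)+Bb_t+e_t .
\end{equation}
Summing \eqref{eq:excess} gives $\sum b_t\preceq E$. The $l$-th component of $a_t-b_t$ vanishes whenever link $l$ clears in $\bar x$. Iterating \eqref{eq:excess} from the last such step, which is at most $T$ steps back, we obtain $a_t\preceq BE+\sum e_s=E$. Thus $\bar x_t\preceq\xi_t+\eps1_n$ for all $t$.
\end{proof}

\section{Recurrent Safe Trajectories}
\label{sec:recurrent}

In this section, we determine what the state remembers along a recurrent safe trajectory.

Consider the two-sided trajectories $p=(x_t,u_t)_{t\in\Z}$ that stay in $\Sa$ under the constant demand $w^*$. They form a compact set in the product topology. It is nonempty, since Assumption \ref{as:safe} provides a one-sided trajectory and we may take a limit of its shifts. Fix a minimal set $M$ for the time shift $\sigma$. For $p\in M$ write
\[
x(p)=x_0,\quad u(p)=u_0,\quad \omega_L(p)=(u_{-L},\dots,u_{-1}).
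\]

Let $A$ be the set of links that clear nowhere in $M$. These links always have $z^{(l)}=c^{(l)}u^{(l)}$. Clearing is an open condition. So, by Proposition \ref{prop:birkhoff}, there is $N$ such that every link outside $A$ clears in any $N$ consecutive steps of any $p\in M$.

Define the \emph{phase} $\theta(p)=(y_0^{(l)}/c^{(l)})_{l\in A}\in\R^A$. By \eqref{eq:work},
\begin{equation}
\label{eq:phase}
\theta(\sigma p)\equiv\theta(p)+\rho_A \pmod{\Z^A},
\end{equation}
where $\rho_A$ is the restriction of $\rho$ to $A$. If $A$ is empty, all phases are equal and the statements about them are trivial.

Let $\Lambda$ and $V$ be given by Proposition \ref{prop:kronecker} for $\rho_A$, so that $\dim V\le d$. Since $M$ has a dense orbit, $\theta(M)$ lies in one coset $\Lambda_0$ of $\Lambda$. The set $\theta(M)+\Z^A$ is closed and dense in $\Lambda_0$, so
\begin{equation}
\label{eq:onto}
\theta(M)+\Z^A=\Lambda_0 .
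\end{equation}
Let $J$ bound the number of integer points in any cube of side $1+\mathrm{diam}\,\theta(M)$ in $\R^A$.

\begin{lemma}
\label{lem:memory}
There are $C_1>0$, $\gamma\in(0,1)$ and, for an acyclic network, a matrix $\Gamma$ with $\Gamma\rho_A\succeq0$, such that the following hold whenever $p,p'\in M$ and $\omega_L(p)=\omega_L(p')$.
\begin{enumerate}
\item $|x(p)-x(p')|\le C_1\big(|\theta(p)-\theta(p')|+\gamma^L\big)$.
\item If the network is acyclic and $L\ge nN$, then $x(p)-x(p')=\Gamma\big(\theta(p)-\theta(p')\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_t=y_t-y_t'$ be the difference of the workloads, for $-L\le t\le0$. Its components in $A$ are constant in $t$, and they are at most $\Delta=|c|\,|\theta(p)-\theta(p')|$.

1) By \eqref{eq:work}, $g_{t+1}\preceq\max(g_t,Bg_t)$. If link $l$ clears in $p$ at time $t$, then moreover $g_{t+1}^{(l)}\le(Bg_t)^{(l)}$. Suppose that $g_s\preceq mv$ with $m\ge0$. Then $g_t\preceq mv$ and $Bg_t\preceq\kappa mv$ for $s\le t\le0$. Each link $l\notin A$ clears within $N$ steps, and from then on $g_t^{(l)}\le\kappa mv^{(l)}$. Hence $g_t\preceq\max(\kappa m,\Delta)v$ for $s+N\le t\le0$.

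Since $\Sa$ is bounded, $g_{-L}\preceq m_0v$ for a constant $m_0$. Iterating gives $g_0\preceq\max(\kappa^{\lfloor L/N\rfloor}m_0,\Delta)v$. The same bound holds for $-g_0$ by symmetry, and $x(p)-x(p')=(I-B)g_0$.

2) Number the links so that $B$ is strictly lower triangular. We claim that, from time $-L+lN$ on, link $l$ has the same outflows in $p$ and $p'$ up to time $-1$ and, if $l\notin A$, the same queues up to time $0$. For $l\in A$ the outflow depends only on the control. For $l\notin A$, the inflows agree from time $-L+(l-1)N$ on, by induction. Once the link has cleared in one trajectory, its queue there is at most its queue in the other, and stays so. Within $N$ steps it clears in both, which proves the claim.

Thus $g=g_0$ solves the triangular system
\[
g^{(l)}=\begin{cases}
c^{(l)}\big(\theta(p)-\theta(p')\big)^{(l)}, & l\in A,\\
(Bg)^{(l)}, & l\notin A.
\end{cases}
\]
So $(I-B)g$ is a fixed linear function $\Gamma$ of the phase difference. Now solve the system with $\rho_A$ in place of that difference. Then $g^{(l)}=\lambda^{(l)}$ on $A$, and $g\preceq\lambda$ by induction on $l$, because $B\lambda\preceq\lambda$. Therefore $(I-B)g$ vanishes outside $A$, and on $A$ it is at least $(I-B)\lambda=w^*\succeq0$.
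\end{proof}

\section{Necessity and Length of s-sequences}
\label{sec:necessary}

In this section, we join pieces of trajectories from $M$ into closed chains and derive the main results.

\subsection{Networks without Loops}

A pigeonhole argument would wait for the phase to return almost exactly. We steer it back instead, by many small corrections. The next lemma shows that corrections in every direction of $V$ are available at regular intervals. It rests on a category argument that is familiar from the theory of minimal systems \cite{auslander}.

\begin{lemma}
\label{lem:steer}
For each $L$ there are $r>0$ and a nonempty open set $O\subseteq M$ with the following property. For all $p\in O$ and all $h\in V$ with $|h|\le r$, some $p'\in M$ has $\omega_L(p')=\omega_L(p)$ and $\theta(p')=\theta(p)+h$.
\end{lemma}

\begin{proof}
For $\omega\in\mathcal{U}^L$, the set $K_\omega=\{\theta(p): p\in M,\ \omega_L(p)=\omega\}$ is compact. By \eqref{eq:onto}, the countably many integer translates of these sets cover the complete metric space $\Lambda_0$. By Baire's theorem, one of them has interior in $\Lambda_0$. Since $\Lambda_0$ is invariant under integer translations, some $K_\omega$ contains all points of $\Lambda_0$ within a distance $2r$ of some $\theta^1\in\Lambda_0$. Take $O=\{p:\omega_L(p)=\omega,\ |\theta(p)-\theta^1|<r\}$.
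\end{proof}

\begin{theorem}
\label{thm:acyclic}
Let Assumptions \ref{as:open} and \ref{as:safe} hold, and let the network be acyclic.
\begin{enumerate}
\item If all ratios $\rho^{(k)}/\rho^{(l)}$ are rational, then there is an s-sequence for $w^*$ itself in $\Sa$.
\item If $w^*\succ0$, then there is a constant $C$ such that, for all small $\eps>0$,
\[
T^*(\eps)\le C\,Q(\eps/C)=o(1/\eps).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L=nN$.

1) The vector $\rho_A$ is a real multiple of an integer vector. So the bounded set $\theta(M)$, which lies in a translate of the closed set $\R\rho_A+\Z^A$, is covered by finitely many lines parallel to $\rho_A$. Put two points of $M$ in the same class if they have the same word $\omega_L$ and their phases lie on the same line. This gives finitely many compact classes.

In each class choose a \emph{top} point, whose phase is furthest in the direction $\rho_A$. If $p$ is the top point of the class of $p'$, then $x(p')\preceq x(p)$ by Lemma \ref{lem:memory} and $\Gamma\rho_A\succeq0$. Send each top point $p$ to the top point of the class of $\sigma p$. This map of a finite set has a cycle, and the pairs $(x(p),u(p))$ along it form a closed chain with zero errors. Lemma \ref{lem:chain} applies with $\eps=0$.

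2) Take $r$ and $O$ from Lemma \ref{lem:steer}, and $G$ from Proposition \ref{prop:birkhoff}. Choose $a>0$ such that $|\Gamma h|\le\min_l w^{*(l)}$ whenever $|h|\le aG$. Let $q=Q(a\eps)$, and write $q\rho_A\equiv g$ modulo $\Z^A$ with $|g|\le a\eps q$. Then $g\in\Lambda$, and $g\to0$ as $\eps\to0$ by \eqref{eq:Q}. So for small $\eps$ we have $g\in V$, and $h=-Gg/q\in V$ satisfies $|h|\le aG\eps\le r$.

Start from any $p_0\in M$ and divide the times $t\ge1$ into blocks of $G$ steps. We set $p_t=\sigma p_{t-1}$, except at the first time in each block at which $\sigma p_{t-1}\in O$. Such a time exists by the choice of $G$. At that time we let $p_t$ be a point with the same word as $\sigma p_{t-1}$ and with phase $\theta(\sigma p_{t-1})+h$. By Lemma \ref{lem:memory}, for every $t$,
\begin{equation}
\label{eq:jump}
\big(x(\sigma p_{t-1})-x(p_t)\big)_+\preceq\eps w^* .
\end{equation}

Over $q$ blocks the phase changes by $qG\rho_A+qh\equiv0$ modulo $\Z^A$. Hence, at multiples of $qG$, the pair $(\omega_L(p_t),\theta(p_t))$ takes at most $J|\mathcal{U}|^L$ values. This pair determines $x(p_t)$, again by Lemma \ref{lem:memory}. So $x(p_s)=x(p_t)$ for some $s<t\le J|\mathcal{U}|^LGq$. The segment from $s$ to $t$ is a closed chain whose errors are bounded by \eqref{eq:jump}. Lemma \ref{lem:chain} gives the claim with $C=\max(J|\mathcal{U}|^LG,\,1/a)$.
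\end{proof}

Under the conditions of part 1, a search over $T=1,2,\dots$ succeeds if and only if the safety problem has a solution. Part 2 says that, up to constants, respecting $\Sa$ requires no longer a cycle than approximating the utilizations does.

\subsection{Arbitrary Networks}

With loops, the state can depend on the whole past, so we must match control words of length about $\log(1/\eps)$. There can be polynomially many such words in $1/\eps$. The counting argument of \cite{bq} removes this cost. We apply it to words sampled at near-returns of the phase, which keeps the total error small.

\begin{lemma}
\label{lem:closing}
As $\delta\to0$, there are closed chains of length at most $\delta^{-d-o(1)}$ whose errors over one period satisfy $\sum_t|e_t|\le\delta^{1-o(1)}$.
\end{lemma}

\begin{proof}
Let $P(L)$ be the number of words $\omega_L(p)$ with $p\in M$. This function is submultiplicative. So $\eta=\lim L^{-1}\log P(L)$ exists, and $1\le P(L)\mathrm{e}^{-\eta L}=\mathrm{e}^{o(L)}$. Put $L=\lceil\log\delta/\log\gamma\rceil$.

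Each of $\Lambda/\Z^A$ and $\Lambda_0/\Z^A$ can be covered by $D=O(\delta^{-d})$ sets of diameter at most $\delta$. Two of the points $iL\rho_A$, $0\le i\le D$, lie in the same set. Hence $\|q\rho_A\|\le\delta$ for some $q=mL$ with $1\le m\le D$. Define
\[
k=1+\big\lceil\log D+\mathrm{e}^2JP(L)\mathrm{e}^{-\eta L}\big\rceil=\delta^{-o(1)} .
\]

Call $(\omega_L(\sigma^{iq}p))_{0\le i<k}$ the \emph{itinerary} of $p$. A word of length $kq$ consists of $km$ blocks of length $L$, and the blocks in each residue class modulo $m$ form an itinerary. So there are at least $P(kq)^{1/m}\ge\mathrm{e}^{\eta kL}$ itineraries. Consequently, for some $\theta^1$, the points with $\|\theta(p)-\theta^1\|\le\delta$ have at least $\mathrm{e}^{\eta kL}/D$ itineraries. By \eqref{eq:phase}, for these points and for $0\le i<k$,
\[
\sigma^{iq}p\in M':=\{p'\in M:\|\theta(p')-\theta^1\|\le k\delta\}.
\]

Assign to each $p\in M'$ a vertex, consisting of $\omega_L(p)$ and an integer vector nearest to $\theta(p)-\theta^1$. There are at most $JP(L)$ vertices. Draw an edge from the vertex of $p$ to that of $\sigma^qp$ whenever both points are in $M'$. This graph has at least $\mathrm{e}^{\eta kL}/D$ walks with $k$ vertices.

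Suppose that it has no directed cycle of length at most $k$. Then every such walk has $k$ distinct vertices, and they induce an acyclic subgraph. An acyclic graph has at most one path through all its vertices, so the walk is determined by its vertex set. The number of walks is then at most
\[
\binom{JP(L)}{k}\le\Big(\frac{\mathrm{e}JP(L)}{k}\Big)^k<\mathrm{e}^{\eta kL-k}\le\frac{\mathrm{e}^{\eta kL}}{D},
\]
a contradiction.

Hence there are $p_1,\dots,p_{k'}\in M'$, with $k'\le k$, such that $\sigma^qp_i\in M'$ has the same vertex as $p_{i+1}$, with indices taken modulo $k'$. These two points have the same word, and their phases differ by at most $2k\delta$. Concatenate the steps $0,\dots,q-1$ of $p_1,\dots,p_{k'}$. The resulting closed chain has length at most $kDL$. By Lemma \ref{lem:memory}, its total error is at most $C_1k(2k+1)\delta$.
\end{proof}

\begin{theorem}
\label{thm:general}
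Let Assumptions \ref{as:open} and \ref{as:safe} hold, and let $d$ be the rank of the utilization vector. As $\eps\to0$,
\[
T^+(\eps)\le\eps^{-d-o(1)} .
\]
If $w^*\succ0$, the same bound holds for $T^*(\eps)$.
\end{theorem}

\begin{proof}
Fix $\zeta>0$ and apply Lemma \ref{lem:closing} with $\delta=\eps^{1+\zeta}$. The total error is $o(\eps)$. So for small $\eps$ part 2 of Lemma \ref{lem:chain} applies, and so does part 1 if $w^*\succ0$. The length is at most $\eps^{-(1+\zeta)d-o(1)}$, and $\zeta$ is arbitrary.
\end{proof}

\begin{corollary}
\label{cor:rational}
In addition to Assumptions \ref{as:open} and \ref{as:safe}, let $w^*=\mu w^0$, where $B$, $c$ and $w^0$ are rational and the load factor $\mu>0$ is real. Then $T^+(\eps)\le\eps^{-1-o(1)}$, and $T^+(\eps)\le\eps^{-o(1)}$ if $\mu$ is rational. The same bounds hold for $T^*$ if $w^0\succ0$. If the network is acyclic, then $T^*(0)<\infty$.
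\end{corollary}

\begin{proof}
The vector $\rho$ is $\mu$ times a rational vector.
\end{proof}

Informally, with rational data and positive demands, a search that stops at length $T$ gives up a fraction at most $T^{-1+o(1)}$ of any feasible load. The guarantee in \cite{sb16} is of order $T^{-1/n}$.

Two limitations remain. First, the constants come from a minimal set, and we give no way to compute them. Second, we have not determined the best exponent for networks with loops and $d\ge2$. For positive demands, the next section places it between $\max(1,d/2)$ and $d$.

\section{Case Studies}
\label{sec:case}

The first two case studies show how far the theorems can be improved. The third returns to the urban network of \cite{sb16}.

\subsection{Case Study 1: Isolated Junctions}

Given $\alpha_1,\dots,\alpha_m\in(0,1)$, take $m$ junctions and $B=0$. Junction $i$ has two links $i$ and $i'$ of unit capacity, with demands $\alpha_i$ and $1-\alpha_i$. Exactly one of the two is green at each step. With $\{\cdot\}$ denoting the fractional part,
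\begin{equation}
\label{eq:rotation}
x_s^{(i)}=\alpha_i+\{s\alpha_i\},\qquad x_s^{(i')}=2-x_s^{(i)}
\end{equation}
is a trajectory in which link $i$ is green exactly when $x_s^{(i)}\ge1$. By monotonicity its controls are safe for smaller demands too, so Assumption \ref{as:safe} holds with $\Sa=[0,2]^{2m}$.

\begin{proposition}
\label{prop:sharp}
These networks satisfy $T^*(\eps)\ge T^+(\eps)\ge Q(\eps)$, and $T^*(0)=\infty$ if some $\alpha_i$ is irrational. For every function $\phi(\eps)=o(1/\eps)$, there is a single junction with $T^+(\eps_j)\ge\phi(\eps_j)$ along a sequence $\eps_j\to0$.
\end{proposition}

\begin{proof}
Suppose that link $i$ is green $k$ times in an s-sequence of length $T$. Since $x_T\preceq x_0$, we have $k\ge(1-\eps)\alpha_iT$ and $T-k\ge(1-\eps)(1-\alpha_i)T$. Thus $|k-\alpha_iT|\le\eps T$, which gives the first two claims.

For the last one, let $\alpha_1=\sum_j1/q_j$ with rapidly increasing powers of two $q_j$. Let $k_j/q_j$ be the $j$-th partial sum, and put $\eps_j=(\alpha_1-k_j/q_j)/2\le1/q_{j+1}$. A fraction $k/q$ within $\eps_j$ of $\alpha_1$ is different from $k_j/q_j$ and within $3\eps_j$ of it. Hence $Q(\eps_j)\ge1/(3q_j\eps_j)$. It suffices to choose $q_{j+1}$ so that $\eps\phi(\eps)\le1/(3q_j)$ for all $\eps\le1/q_{j+1}$.
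\end{proof}

So part 2 of Theorem \ref{thm:acyclic} is sharp up to the constant $C$, and the rationality condition in part 1 cannot be dropped.

We record two inequalities for later use. Let $\bar x$ be a periodic trajectory with demand $(1-\eps)w^*$, and let link $i$ be green in $n_k$ of the $k$ steps before time $t$. Every queue is at least one step of demand, so
\begin{equation}
\label{eq:window}
\begin{aligned}
\bar x_t^{(i)}&\ge(k+1)(1-\eps)\alpha_i-n_k,\\
\bar x_t^{(i')}&\ge(k+1)(1-\eps)(1-\alpha_i)-(k-n_k).
\end{aligned}
\end{equation}

\begin{remark}
\label{rem:uniform}
The constants in our theorems cannot be uniform. Take $\alpha_i=1/q_i$ with distinct primes $q_i$, and the safe set $x^{(i)}\le1$, $x^{(i')}\le2-2/q_i$. Lowering $x^{(i')}$ by $1/q_i$ in \eqref{eq:rotation} gives a safe trajectory. If $\eps<q_i^{-2}$, then \eqref{eq:window} with $k=q_i$ excludes both $n_k=0$ and $n_k\ge2$. So every period is a multiple of $\prod_iq_i$. For primes of comparable size, this can be of order $\eps^{-n/4}$.
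\end{remark}

\subsection{Case Study 2: Junctions and Ring Roads}

A ring road stores a record of its past signals. The safe set can use this record to prevent the phase corrections of Theorem \ref{thm:acyclic}.

\begin{proposition}
\label{prop:loops}
For every $d\ge1$ there are a network with loops and a safe set that satisfy Assumptions \ref{as:open} and \ref{as:safe}, with $w^*\succ0$ and utilizations of rank $d$, such that $T^*(\eps_j)\ge\eps_j^{-d/2+o(1)}$ along a sequence $\eps_j\to0$.
\end{proposition}

\begin{proof}
Choose $\alpha\in(0,1)^d$ that is badly approximable both as a vector and in each coordinate. Such vectors exist, since each of these conditions defines a winning set \cite{schmidt}. The rank of $\alpha$ is $d$. By the definition and the transference theorems \cite[Ch. V]{cassels}, there is $K\ge1$ such that, for all $\tau\in(0,1)$:
\begin{enumerate}
\item[(a)] $\|k\alpha\|>\tau$ for $1\le k\le\tau^{-d}/K$;
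\item[(b)] any $\lceil K\tau^{-d}\rceil$ consecutive integers include a $k$ with $\|k\alpha\|\le\tau$;
\item[(c)] for each $i$, the points $k\alpha_i$ with $0\le k\le K/\tau$ meet every closed arc of length $\tau$ in $\R/\Z$.
\end{enumerate}

\emph{Labels.} For $j\ge0$ put
\begin{gather*}
G_j=2^{j+1},\qquad \eps_j=8^{-4G_j},\\
\tau_j=G_j^2\eps_j^{1/2},\qquad H_j=(3\tau_j)^{-d}/K .
\end{gather*}
For $s\in\Z$, let $r_j(s)$ be the least integer $r\ge0$ with $\|(s-r)\alpha\|\le\tau_j$. Let $a_j(s)=\lfloor r_j(s)/H_j\rfloor$, which is at most $3^dK^2$ by (b). Property (a) has two consequences:
\begin{enumerate}
\item[(d)] Either $r_j(s+1)=r_j(s)+1$, or $r_j(s+1)=0$ and $r_j(s)+1>H_j$.
\item[(e)] If $a_j(s)=a_j(s')$ and $\|(s-s')\alpha\|\le\tau_j$, then $r_j(s)=r_j(s')$. Indeed, $k=|r_j(s)-r_j(s')|$ satisfies $k<H_j$ and $\|k\alpha\|\le3\tau_j$.
\end{enumerate}
We interleave all the labels, as in a Toeplitz sequence. Let $\nu(s)$ be the exponent of $2$ in $3s+1$, and define the letter
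\[
\pi_s=\big(s\bmod2,\ \nu(s)\bmod2,\ a_{\nu(s)}(s)\big).
\]
The alphabet is finite, and consecutive letters differ. The condition $\nu(s)\ge i$ defines one residue class modulo $2^i$, and $\nu(s)=i$ defines one modulo $2^{i+1}$. We also have:
\begin{enumerate}
\item[(f)] If $s$ and $s'$ are preceded by the same $2^{i+1}$ letters, then $s\equiv s'$ modulo $2^i$.
\end{enumerate}
By induction, assume the congruence modulo $2^{i-1}$. Choose $1\le k\le2^{i+1}$ with $\nu(s-k)=i$. Then $\nu(s'-k)$ is at least $i-1$ and has the parity of $i$. So it is at least $i$, which proves (f).

\emph{The network.} Take the $d$ junctions of Case Study 1 and add one ring link for each letter. A ring has demand $1$ and capacity $3$, and it returns $1/8$ of its outflow to itself. Exactly one ring is red at each step. Ring utilizations are rational, so the rank is $d$.

Let $(x_s)_{s\in\Z}$ follow \eqref{eq:rotation}, with ring $\pi_s$ red at time $s$. A ring queue $x\le3$ becomes $x+1$ on red and $x/8+1$ on green. No ring is red twice in a row, so there is a two-sided solution with values in $[1,16/7]$, which is at most $9/7$ after a green step. Let $\Sa$ be the closure of $\bigcup_s\Rc(x_s)$. Both assumptions hold.

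Fix a large $j$ and drop it from $G$, $\eps$, $\tau$, $H$ and $r$. An s-sequence of length $T$ for $(1-\eps)w^*$ gives a $T$-periodic trajectory $\bar x_t\in\Sa$, with red rings $\bar\pi_t$. Choose a $T$-periodic sequence of integers $s_t$ with
\begin{equation}
\label{eq:match}
\bar x_t\preceq x_{s_t}+\eps1_n .
\end{equation}

\emph{Step 1: $\bar\pi_{t-k}=\pi_{s_t-k}$ for $1\le k\le3G$.} Otherwise take the least $k$ for which this fails, and consider the ring $\bar\pi_{t-k}$. After that step, its queue in $\bar x$ exceeds its queue in $x$ by at least $2(1-\eps)-9/7\ge1/2$. The next $k-1$ letters agree, and each turns a positive excess $\Delta$ into at least $\Delta/8-\eps$. At time $t$ the excess is at least $8^{-3G}/2-8\eps/7>\eps$, contradicting \eqref{eq:match}.

It follows from (f) that $s_{t+1}\equiv s_t+1$ modulo $G$. So $G$ divides $T$, and we may shift time so that $\nu(s_t-1)=j$ whenever $G$ divides $t$.

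\emph{Step 2: $\|(s_{t+1}-s_t-1)\alpha\|=O(\eps^{1/2})$.} By \eqref{eq:window}, for $0\le k\le K\eps^{-1/2}$ the numbers $(k+1)\alpha_i-n_k$ lie in the interval
\[
\big[1-\bar x_t^{(i')}-(K+1)\eps^{1/2},\ \bar x_t^{(i)}+(K+1)\eps^{1/2}\big].
\]
By (c), this interval has length at least $1-\eps^{1/2}$. Hence $\bar x_t^{(i)}+\bar x_t^{(i')}\ge2-O(\eps^{1/2})$. Together with \eqref{eq:rotation} and \eqref{eq:match}, this shows that both queues are within $O(\eps^{1/2})$ of those in $x_{s_t}$. In particular their sum changes by $O(\eps^{1/2})$ per step, so the green link discharges $1-O(\eps^{1/2})$. Thus $\bar x_{t+1}^{(i)}\equiv\bar x_t^{(i)}+\alpha_i+O(\eps^{1/2})$ modulo $1$. The claim follows because $x_s^{(i)}\equiv(s+1)\alpha_i$.

\emph{Step 3: $T>H-G$.} Let $G$ divide $t$, and put $s=s_t-1$ and $s'=s_{t+G}-G-1$. By Step 1, $\pi_s=\bar\pi_{t-1}=\pi_{s'}$ and $\nu(s)=\nu(s')=j$, so $a_j(s)=a_j(s')$. By Step 2, $\|(s-s')\alpha\|=O(G\eps^{1/2})$, which is at most $\tau$ for large $j$. Now (e) gives $r(s')=r(s)$.

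Write $R_t=r(s_t-1)$, so that $R_t=r(s')$ and $R_{t+G}=r(s'+G)$. By (d), either $R_{t+G}=R_t+G$, or $R_t>H-G$ and $R_{t+G}<G$. Since $R_t$ is periodic, the second case occurs for some $t$. For this $t$,
\[
H-G<R_{t+T}\le R_{t+G}+T-G<T .
\]
Finally, $G=O(\log(1/\eps))$ and $H=\eps^{-d/2+o(1)}$.
\end{proof}

Taking $d\ge3$ shows that part 2 of Theorem \ref{thm:acyclic} does not extend to all networks with loops. The safe set here is tailored to the construction, and we do not know whether a rectangular one can have the same effect.

\subsection{Case Study 3: An Urban Network}

The network of \cite{sb16} has twelve links, rational parameters, and one loop, $2\to10\to6\to8\to2$. Seven links have zero demand, so its demand bound cannot be lowered in every coordinate. Even with positive demands, the bound of \cite{sb16} would be of order $\eps^{-12}$.

Scale the demands by any real $\mu>0$ for which a safe strategy exists, including the largest such $\mu$. By Corollary \ref{cor:rational}, a fraction $1-\eps$ of this demand is served by an s-sequence of length at most $\eps^{-1-o(1)}$, with no queue more than $\eps$ above its limit. If the turning ratio from link $8$ to link $2$ is set to zero, the network becomes acyclic. For this modified network, every load that some feedback strategy can serve safely is also served by an s-sequence, with the same safe set and no margin.

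\end{document}
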